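\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Price of Gradient Variation in Distributed Online Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed online convex optimization in which each agent's loss depends on its own decision and on an aggregate of all decisions. The dynamic regret bound of Li, Yi and Xie for this problem is linear in the variation of the coupling gradients, that is, the gradients with respect to the aggregate. Its $\sqrt T$ term also carries a large network factor. We give an algorithm whose regret per agent is
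\[
O\Big(\sqrt{\Pi\,\big(U+\min\{\tau T,\tau^2V,\tau^3V'\}\big)}+\tau\Pi\Big).
\]
Here $\tau$ is the time needed to average over the network, $\Pi$ is one plus the path variation, $U=O(T)$ is the squared variation of the local gradients, and $V,V'$ are the variation and squared variation of the coupling gradients. Neither $T$ nor any variation has to be known. If averaging is done by gossip over time-varying graphs, the bound holds with $T$ in place of $U$. Thus a sublinear path variation alone ensures sublinear regret, and the network costs only an additive term when the coupling changes slowly. For $\Pi\le U\le T$, a lower bound shows that the rate is optimal up to absolute constants, jointly in all its parameters.
\end{abstract}

\section{Introduction}

In online optimization, decisions are made before their losses are known. In its distributed form, the losses are split among agents who can talk only to their neighbors. Many such systems are coupled through a summary of the decisions, such as the centroid of a robot team or the total load on a power grid. Li, Yi and Xie \cite{LYX} modeled this by the losses
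\begin{equation}
f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\psi_i(x_i). \label{model}
\end{equation}
Their main theorem bounds the regret of online distributed gradient tracking (O-DGT) against the minimizers $x_t^*$ by
\begin{equation}
O\big(\sqrt T+P_w^*+V_T^g\big),\qquad P_w^*:=\sum_{t=1}^T\sqrt t\,\|x_{t+1}^*-x_t^*\|. \label{old}
\end{equation}
Here $V_T^g$ is the total variation in time of the coupling gradients $\nabla_\nu f_{i,t}$. (Their statement also has a weighted squared variation, which is $O(V_T^g)$ for fixed $N$.)

The bound (\ref{old}) is linear in $T$ whenever the coupling keeps drifting, even if the minimizer never moves. It also charges the network on the $\sqrt T$ term when the coupling does not change at all. This paper determines how the gradient variation and the network enter the best possible regret.

\subsection{Related Works}

Besides (\ref{old}), the paper \cite{LYX} obtains the path dependence $\sqrt{T(1+P^*)}$, where $P^*:=\sum_t\|x_{t+1}^*-x_t^*\|$. That result needs $T$ and the variations in advance, and it keeps the term $V_T^g$. Carnevale, Camisa and Notarstefano \cite{CCN} treat strongly convex losses with time-varying constraints and aggregation rules. Their bound is a constant plus $T$ times squared one-step variations. Partly unknown costs are considered in \cite{BCN}.

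For a single learner and comparators of path length $P$, the optimal rate $\sqrt{T(1+P)}$ is attained without knowing $P$ by combining several stepsizes \cite{ZLZ}. For smooth losses, optimistic updates \cite{Chiang,RS} allow $T$ to be replaced by $1+P$ plus the squared gradient variation \cite{ZZZZ}. Yu and Zhao \cite{YZ} recently derived this rate by penalizing the distance to the previous decision.

A network acts much like a feedback delay. With delay $\tau$, the dynamic regret $O(\sqrt{\tau T(1+P)})$ is attainable \cite{Wan}, and Qiu et al.\ \cite{Qiu} reduce delays to time-varying movement costs. Optimism under delay is studied in \cite{Flas,Hsieh}. For consensus problems, updates in blocks give nearly optimal static regret \cite{WWSZ}. One can apply \cite{Wan} to (\ref{model}) by computing past gradients exactly over the network. This removes $V_T^g$, but it pays the factor $\sqrt\tau$ however slowly the coupling changes. We know of no earlier bound for (\ref{model}) that confines the network factor to the coupling variation, and of no matching lower bound.

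\subsection{Our Contributions}

First, we prove the bound in the abstract against every comparator sequence (Theorem~\ref{t1}). The local variation $U$ carries no network factor. When $V=O(T/\tau^2)$, the regret per agent is $O(\sqrt{\Pi T}+\tau\Pi)$, compared with $O(\sqrt{\tau\Pi T})$ from delayed feedback methods.

Second, under the assumptions of \cite{LYX}, the same algorithm improves (\ref{old}) to $O(\sqrt T+T^{1/4}\sqrt{P_w^*})$ (Corollary~\ref{c1}). It uses one gradient evaluation per agent per round, and its messages contain one more number than those of O-DGT.

Third, we prove a matching lower bound, valid for randomized algorithms with unlimited messages (Theorem~\ref{t2}). Each of the powers $\tau,\tau^2,\tau^3$ is needed. The additive term $\tau\Pi$ is needed even when the coupling is time-invariant.

Several ingredients come from earlier work. These are optimistic steps \cite{Chiang,RS}, stepsize grids \cite{ZLZ}, pairwise combination of learners \cite{DM}, blocking \cite{WWSZ}, linearization at a stale point \cite{AD}, and the view of delay as a movement cost \cite{Qiu}. Our basic update is a block version of the penalty in \cite{YZ}. The new steps are a learner that reacts in every round while paying for movement between blocks at prices revealed late (Lemma~\ref{l2}), and a reduction of (\ref{model}) to such learners (Lemma~\ref{l4}).

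{\em Notations:} We write $[N]=\{1,\ldots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. The partial gradients of $f_{i,t}$ are $\nabla_1f_{i,t}$ (local) and $\nabla_2f_{i,t}$ (coupling). The matrix $\nabla\psi_i$ is the transposed Jacobian. The letter $C$ denotes constants that depend only on $M$ in Assumption~\ref{a1}.

\section{Preliminaries}

\subsection{Problem Formulation}

Agent $i$ knows a set $X_i\subset\mathbb R^{n_i}$ and a map $\psi_i:X_i\to\mathbb R^d$. Let $X=\prod_iX_i$. In round $t$, agent $i$ chooses $x_{i,t}\in X_i$, then gains access to $f_{i,t}$, and then exchanges messages with its neighbors. The dynamic regret against $u_1,\ldots,u_T\in X$ is
\[
\mathcal R_T(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).
\]
The regret in \cite{LYX} is the case $u_t=x_t^*\in\arg\min_Xf_t$.

\begin{assumption}\label{a1}
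There is a known $M\ge1$ such that, for all $i$ and $t$:
\begin{enumerate}
\item $X_i$ is nonempty, compact and convex, with diameter at most $M$;
\item $f_t$ is convex on $X$;
\item $\nabla_1f_{i,t}$ and $\nabla_2f_{i,t}$ are bounded by $M$ on $X_i\times\mathbb R^d$, and are $M$-Lipschitz for the distance $\|x-x'\|+\|v-v'\|$;
\item $\psi_i$ and $\nabla\psi_i$ are bounded by $M$, and $\nabla\psi_i$ is $M$-Lipschitz.
\end{enumerate}
\end{assumption}

Assumption 1 of \cite{LYX} implies this for some $M$, since $\psi_i$ is bounded by compactness. The individual $f_{i,t}$ may be nonconvex.

All variations below are averaged over the agents. For the comparators, define
\[
\Pi_T:=1+\frac1N\sum_{i}\sum_{t<T}\|u_{i,t+1}-u_{i,t}\|,\qquad
\Pi_T^w:=\frac1N\sum_i\sum_{t<T}\sqrt t\,\|u_{i,t+1}-u_{i,t}\|.
\]
For the losses, let $\delta^{(l)}_{i,t}:=\sup_{X_i\times\mathbb R^d}\|\nabla_lf_{i,t+1}-\nabla_lf_{i,t}\|$ for $l=1,2$, and define
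\[
U_T:=\frac1N\sum_i\sum_{t<T}(\delta^{(1)}_{i,t})^2,\qquad
V_T:=\frac1N\sum_i\sum_{t<T}\delta^{(2)}_{i,t},\qquad
V'_T:=\frac1N\sum_i\sum_{t<T}(\delta^{(2)}_{i,t})^2 .
\]
Then $U_T\le4M^2T$ and $NV_T\le V_T^g$. For $u_t=x_t^*$, one also has $\Pi_T\le1+P^*/\sqrt N$ and $\Pi_T^w\le P_w^*/\sqrt N$.

\subsection{Graph Theory}\label{graphs}

Messages in round $t$ travel along the edges of a directed graph $\mathcal G_t$ on $N\ge2$ nodes. The sequence is $Q$-strongly connected if the union of any $Q$ consecutive graphs is strongly connected. Divide time into blocks $I_k=\{(k-1)\tau+1,\ldots,k\tau\}$. The upper bound uses only the following property of the network.

\begin{assumption}\label{a2}
There are a known integer $\tau\ge1$, a known $\rho\in[0,1/2]$, and doubly stochastic matrices $\Phi_k$ with $|\Phi_{k,ij}-1/N|\le\rho/N$, such that the following holds. If each agent $j$ has a vector $v_j$ at the start of $I_k$, then each agent $i$ can obtain $\sum_j\Phi_{k,ij}v_j$ by the end of $I_k$.
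\end{assumption}

Our vectors have $2d+1$ entries. Three standard protocols satisfy the assumption.

{\em Gossip.} As in Assumption 2 of \cite{LYX}, let the graphs be $Q$-strongly connected, with doubly stochastic weight matrices whose diagonal and edge weights are at least $a_{\min}>0$. Then $Q$ consecutive averaging steps multiply the squared distance to the mean by at most $1-a_{\min}/(2N^2)$ \cite{NOOT}. Put $\chi:=QN^2/a_{\min}$. Assumption~\ref{a2} therefore holds with
\begin{equation}
\rho=1/\chi,\qquad \tau=Q\big\lceil4N^2a_{\min}^{-1}\ln(N\chi)\big\rceil\le7\chi\ln\chi,\qquad \rho^2\tau\le3. \label{gossip}
\end{equation}
Each message has $2d+1$ entries.

{\em Spanning tree.} On a fixed connected undirected graph of diameter $\Delta$, the agents can sum up a given breadth-first tree and broadcast the average back. This gives $\rho=0$ and $\tau=2\Delta$, with the same message size.

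{\em Flooding.} On any $Q$-strongly connected sequence, forwarding all vectors with their owners' labels gives $\rho=0$ and $\tau=(N-1)Q$. No weights are needed, but messages are about $N$ times longer.

\section{Main Results}

This section presents the algorithm, its regret bound, and the lower bound.

\subsection{The Algorithm}

For a sequence $x=(x_t)$, define its block mean and block movement by
\[
z_k(x):=\frac1\tau\sum_{t\in I_k}x_t,\qquad
r_k(x):=\Big(\frac1{\tau^2}\sum_{t\in I_k}\sum_{s\in I_{k-1}}\|x_t-x_s\|^2\Big)^{1/2}.
\]
Decision sequences are extended by $x_t=x_0$ for $t\le0$.

Throughout block $k$, gradients are evaluated at the mean decision of block $k-2$. The network has had a full block to estimate the aggregate at that point. Each agent uses its local gradient at once and extrapolates the average coupling gradient. We will show that the resulting errors amount to a price $\sigma_k$ on the movement $r_k$. Each agent therefore runs a learner that accounts for this price.

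{\em The basic routine.} On a compact convex set $\mathcal X$, the routine receives a hint $\hat g_t$, outputs $x_t$, and then receives a vector $g_t$. Starting from $v_1=x_0$, it sets, for $t\in I_k$,
\begin{equation}
\begin{aligned}
x_t&=P_{\mathcal X}\Big[\frac{\tau(v_t-\eta_k\hat g_t)+z_{k-1}(x)}{\tau+1}\Big],\\
v_{t+1}&=P_{\mathcal X}\Big[v_t-\eta_kg_t-\frac{x_t-z_{k-1}(x)}{\tau}\Big].
\end{aligned}\label{basic}
\end{equation}

{\em The local learner.} The learner works on a set $\mathcal X$ of diameter at most $M$ and has a parameter $\Gamma>0$. Besides $\hat g_t$ and $g_t$, it receives a price $\sigma_k\ge0$ at the end of block $k+2$. Put $\sigma_k=0$ for $k\le0$, and
\[
\gamma_k:=\sum_{t\in I_k}\|g_t-\hat g_t\|^2,\qquad S_k:=3\Gamma^2+\sum_{l=1}^{k-3}(\gamma_l+\sigma_l^2).
\]
The number $S_k$ is known at the start of block $k$. For each level $m=0,\ldots,\bar m$, let $x^m$ be produced by (\ref{basic}) from the common point $x_0$, with
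\[
\eta_k^m=M/\max\{\sqrt{S_1},\,2^{-m}\sqrt{S_k}\}.
\]
These sequences are combined from the top level down:
\[
\xi_t^{\bar m}=x_t^{\bar m},\qquad \xi_t^m=(1-\theta_t^m)x_t^m+\theta_t^m\xi_t^{m+1}.
\]
The learner outputs $\xi_t^0$. The weight $\theta^m$ is produced by (\ref{basic}) on $[0,1]$, starting at $0$, with stepsize $1/(M\sqrt{S_k})$. Its input for $t\in I_k$ is the scalar
\begin{equation}
\ip{g_t}{\xi_t^{m+1}-x_t^m}+\frac{\sigma_{k-3}}{\tau}\big(r_{k-3}(\xi^{m+1})-r_{k-3}(x^m)\big), \label{meta}
\end{equation}
and its hint is the same expression with $\hat g_t$ in place of $g_t$.

We will always have $\gamma_k+\sigma_k^2\le\Gamma^2$, and hence $S_k\le kS_1$. All levels with $4^m\ge k$ then coincide through block $k$, and their weights receive zero inputs and hints. So the output through block $k$ is the same for every $\bar m\ge\log_4k$. Levels can thus be added over time by copying the top one. No horizon is needed, and round $t$ takes $O(\log(t+1))$ projections.

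\begin{algorithm}
\caption{Anchored Aggregative Tracking (agent $i$)}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $x_{i,0}\in X_i$, and set $\nu_{i,1}=\psi_i(x_{i,0})$ and $a_{i,0}=0$. Set $c_{i,k}=0$ for $k\le1$, and $Y_{i,k}=0$, $q_{i,k}=h_{i,k}=0$ for $k\le0$. Start a local learner on $X_i$ at $x_{i,0}$ with $\Gamma=250M^5\tau$.
\FOR{$k=1,2,\ldots$}
\STATE Set $w_{i,k}=z_{k-2}(x_i)$, $w_{i,k+1}=z_{k-1}(x_i)$, $J_{i,k}=\nabla\psi_i(w_{i,k})$, and
\[\hat y_{i,k}=3c_{i,k}-5c_{i,k-1}+2c_{i,k-2}.\]
\FOR{$t\in I_k$}
\STATE Give the learner the hint $\hat g_{i,t}=a_{i,t-1}+J_{i,k}\hat y_{i,k}$ and play its output $x_{i,t}$.
\STATE Evaluate $a_{i,t}=\nabla_1f_{i,t}(w_{i,k},\nu_{i,k})$ and $y_{i,t}=\nabla_2f_{i,t}(w_{i,k},\nu_{i,k})$.
\STATE Give the learner $g_{i,t}=a_{i,t}+J_{i,k}\hat y_{i,k}$.
\ENDFOR
\STATE During the same rounds, use the network to compute
\begin{align*}
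\nu_{i,k+1}&=\textstyle\sum_j\Phi_{k,ij}\big(\nu_{j,k}+\psi_j(w_{j,k+1})-\psi_j(w_{j,k})\big),\\
c_{i,k+1}&=\textstyle\sum_j\Phi_{k,ij}(c_{j,k}+Y_{j,k-1}),\qquad
h_{i,k-1}=\sum_j\Phi_{k,ij}\,q_{j,k-1}.
\end{align*}
\STATE Set $Y_{i,k}=z_k(y_i)$ and $q_{i,k}=\frac1\tau\sum_{t\in I_k}\|y_{i,t}-Y_{i,k-1}\|^2$.
\STATE If $k\ge3$, give the learner the price $\sigma_{i,k-2}$ defined in (\ref{price}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm 1, $\nu_{i,k}$ tracks the aggregate at $w_k$, and $c_{i,k}$ tracks the cumulative coupling gradient. The scalar $h_{i,k}$ estimates how much the coupling gradients fluctuate. The prices are
\begin{equation}
\sigma_{i,k}:=24M^4\tau\Big(\rho+r_k(x_i)+\sum_{l=k-2}^{k+1}\sqrt{h_{i,l}}\Big),\qquad k\ge1. \label{price}
\end{equation}
Since $h_{i,l}\le4M^2$ and $r_k(x_i)\le M$, we have $\sigma_{i,k}\le240M^5\tau$. Also $\gamma_{i,k}\le4M^2\tau$. Hence $\gamma_{i,k}+\sigma_{i,k}^2\le\Gamma^2$, as required.

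\subsection{The Upper Bound}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $W_T:=\min\{\tau T,\tau^2V_T,\tau^3V_T'\}$. For every $T$ and every $u_1,\ldots,u_T\in X$, Algorithm 1 satisfies both
\begin{align}
\mathcal R_T(u)&\le CN\Big[\sqrt{\Pi_T\,(U_T+W_T+\rho^2\tau T)}+\tau\Pi_T\Big], \label{main}\\
\mathcal R_T(u)&\le CN\Big[\sqrt{\tau\,(T+\sqrt T\,\Pi_T^w)}+\tau\Pi_T\Big]. \label{weighted}
\end{align}
The constant $C$ depends only on $M$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The main bound is (\ref{main}). The role of (\ref{weighted}) is to allow a direct comparison with (\ref{old}), which discounts early movement of the minimizers.

\begin{corollary}\label{c1}
Under Assumptions 1 and 2 of \cite{LYX}, Algorithm 1 with the gossip parameters (\ref{gossip}) satisfies
\begin{equation}
\mathcal R_T(u)\le CN\big[\sqrt{\Pi_T(T+W_T)}+\tau\Pi_T\big]. \label{gos}
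\end{equation}
If $N$ and the network parameters are treated as constants, then also
\begin{equation}
\mathcal R_T(x^*)=O\big(\sqrt T+T^{1/4}\sqrt{P_w^*}\big). \label{fixed}
\end{equation}
\end{corollary}
\begin{proof}
For (\ref{gos}), insert $U_T\le4M^2T$ and $\rho^2\tau\le3$ in (\ref{main}). Each comparator increment is at most $M$, so Cauchy--Schwarz gives $(\Pi_T-1)^2\le\Pi_T^w\sum_{t<T}M/\sqrt t\le2M\sqrt T\,\Pi_T^w$. Now (\ref{fixed}) follows from (\ref{weighted}).
\end{proof}

\begin{remark}
The bound (\ref{fixed}) is both $O(\sqrt T+P_w^*)$ and $O(\sqrt{T(1+P^*)})$. One algorithm therefore attains Theorems 1 and 2 of \cite{LYX} with all gradient variation terms deleted. The coefficient of $\sqrt T$ in \cite[Remark 3]{LYX} is of order $N^{7/2}\chi^2$. In (\ref{gos}), the coefficient of $\sqrt{\Pi_TT}$ is always $O(N\sqrt{\chi\ln\chi})$, and it is $O(N)$ when $W_T=O(T)$. For time-invariant local losses and $\rho=0$, (\ref{main}) shows that the time-averaged decision has error $O(N\tau/T)$.
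\end{remark}

\begin{remark}
Unlike O-DGT with diminishing stepsizes, Algorithm 1 needs $M$, $\tau$ and $\rho$. It also evaluates the revealed function at a past mean decision, instead of the current one. The numerical constants have not been optimized.
\end{remark}

\subsection{The Lower Bound}

Say that a graph sequence has {\em latency} $\ell$, a positive integer, if there are disjoint sets of agents $\mathcal V_1,\mathcal V_2$ of equal size $N_0\ge N/4$ with the following property. No chain of messages leaving $\mathcal V_1$ in round $t$ or later reaches $\mathcal V_2$ in time for a decision before round $t+\ell$.

\begin{theorem}\label{t2}
Fix a graph sequence of latency $\ell$, and budgets $1\le\Pi\le U\le T$ and $V,V'\ge0$. There are sets $X_i$ and maps $\psi_i$ such that the following holds for every distributed algorithm, even one that is randomized, sees each revealed $f_{i,t}$ in full, and sends unlimited messages. There are losses satisfying Assumption~\ref{a1} with $M=4$, and minimizers $u_t\in\arg\min_Xf_t$, such that $\Pi_T\le\Pi$, $U_T\le U$, $V_T\le V$, $V_T'\le V'$, and
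\begin{equation}
\mathbb E\,\mathcal R_T(u)\ge c_0N\min\Big\{T,\ \sqrt{\Pi\big(U+\min\{\ell T,\ell^2V,\ell^3V'\}\big)}+\ell\Pi\Big\}. \label{lower}
\end{equation}
The constant $c_0>0$ is absolute.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{corollary}\label{c2}
Suppose the network allows exact averaging in $\tau$ rounds and has latency $\ell=\Theta(\tau)$. For $M=4$ and the budgets of Theorem~\ref{t2}, the minimax regret, in the worst case over $X_i$ and $\psi_i$, is
\[
\Theta\Big(N\min\Big\{T,\ \sqrt{\Pi\big(U+\min\{\tau T,\tau^2V,\tau^3V'\}\big)}+\tau\Pi\Big\}\Big).
\]
In the worst case over $Q$-strongly connected sequences on $N\ge6$ nodes, with unlimited messages, this formula holds with $\tau=NQ$.
\end{corollary}
\begin{proof}
Each round contributes at most $2M^3N$ to the regret. Together with Theorems \ref{t1} and \ref{t2}, this gives the first claim. For the second, flooding gives the upper bound. For the lower bound, take a path whose edges are present only in rounds divisible by $Q$. Its first and last $\lceil N/4\rceil$ nodes are at least $(N-1)/2$ hops apart. Crossing takes at least $(N-3)Q/2+1\ge\lceil NQ/4\rceil$ rounds.
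\end{proof}

\begin{remark}
The first claim covers fixed paths, cycles and square grids, with messages of $2d+1$ numbers. We do not claim that the gossip value of $\tau$ is optimal for short messages on time-varying graphs. Two of the three hard instances have large dimension and non-unique minimizers. Some non-uniqueness is unavoidable for such powerful algorithms: otherwise the agents could flood whole functions and replay a $\tau$-round-old minimizer, at cost $O(N\tau\Pi_T)$.
\end{remark}

\section{An Example}

Consider a smooth version of the target surrounding problem of \cite{LYX}. Robots move in a compact convex region of the plane, $\psi_i$ is the identity, and
\[
f_{i,t}(x_i,\nu)=\sqrt{1+\|x_i-b_{i,t}\|^2}+\sqrt{1+\|\nu-b_{0,t}\|^2}.
\]
The intruders $b_{i,t}$ move arbitrarily. The target $b_{0,t}$ moves a distance $v\in(0,1]$ in each round. Then $v/\sqrt2\le\delta^{(2)}_{i,t}\le v$, so the term $V_T^g$ in (\ref{old}) is of order $NvT$. In contrast, (\ref{gos}) gives
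\[
\mathcal R_T(u)\le CN\Big[\sqrt{\Pi_TT\,(1+\min\{\tau,\tau^3v^2\})}+\tau\Pi_T\Big].
\]
This is sublinear against all formations with $\Pi_T=o(T)$. If $v\le\tau^{-3/2}$, the network enters only through the additive term, however fast the intruders move.

\section{Conclusion}

A small gradient variation is not needed for sublinear dynamic regret in online aggregative optimization. What it controls is the cost of the network. With exact averaging, that cost per agent is $\sqrt{\Pi\min\{\tau T,\tau^2V,\tau^3V'\}}+\tau\Pi$, and this is optimal when the latency is comparable to $\tau$. Two questions remain: the exact rate for short messages on time-varying graphs, and the corresponding result for stochastic gradients.

\section*{Appendix}

For a sequence $x$, write $\|x\|_{(k)}^2:=\frac1\tau\sum_{t\in I_k}\|x_t\|^2$. The map $r_k$ is a seminorm, and $r_k(x)\le\|x\|_{(k)}+\|x\|_{(k-1)}$. Expanding the square, with $z_k=z_k(x)$, gives
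\[
r_k(x)^2=\|x-z_k\|_{(k)}^2+\|x-z_{k-1}\|_{(k-1)}^2+\|z_k-z_{k-1}\|^2 .
\]
Consequently,
\begin{equation}
\max\big\{\|z_k-z_{k-1}\|,\ \|x-z_k\|_{(k)},\ \|x-z_{k-1}\|_{(k)},\ \|x-z_k\|_{(k-1)}\big\}\le r_k(x). \label{jensen}
\end{equation}
Comparators are extended by $u_t=u_1$ for $t\le0$. Let $p_k$ be the path length of $u$ within $I_{k-1}\cup I_k$. Then $r_k(u)\le p_k$, and each increment of $u$ is counted in at most two of the $p_k$.

\subsection{Proof of Theorem \ref{t1}}

Fix a number of blocks $K\ge1$. Unless stated otherwise, sums run over $1\le k\le K$ and $1\le t\le K\tau$. The first two lemmas concern one learner. They hold for every input sequence, so the inputs may depend on earlier outputs.

\begin{lemma}\label{l1}
Run (\ref{basic}) on a set of diameter at most $D$, with positive nonincreasing stepsizes. For all comparators in that set and all $\beta_k\ge0$,
\[
\sum_t\ip{g_t}{x_t-u_t}+\sum_k\beta_kr_k(x)\le\frac{D^2}{\eta_K}+2D\sum_k\frac{p_k}{\eta_k}+\frac12\sum_k\eta_k(\gamma_k+\beta_k^2).
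\]
\end{lemma}
\begin{proof}
For $t\in I_k$, put $G_t=\eta_kg_t+(x_t-z_{k-1}(x))/\tau$, and define $\hat G_t$ in the same way from $\hat g_t$. The optimality conditions of the two projections give
\[
\ip{\hat G_t}{x_t-v_{t+1}}\le\ip{v_t-x_t}{x_t-v_{t+1}},\qquad
\ip{G_t}{v_{t+1}-u_t}\le\ip{v_t-v_{t+1}}{v_{t+1}-u_t}.
\]
Add these to $\ip{G_t-\hat G_t}{x_t-v_{t+1}}\le\frac12\eta_k^2\|g_t-\hat g_t\|^2+\frac12\|x_t-v_{t+1}\|^2$. Writing the inner products on the right as differences of squares yields
\begin{equation}
2\ip{G_t}{x_t-u_t}\le\|v_t-u_t\|^2-\|v_{t+1}-u_t\|^2+\eta_k^2\|g_t-\hat g_t\|^2. \label{opt}
\end{equation}

For any point $v$ of the set, $\|v-u_t\|^2\le\|v-u_s\|^2+2D\|u_t-u_s\|$. Hence
\begin{align*}
\frac2\tau\sum_{t\in I_k}\ip{x_t-z_{k-1}(x)}{x_t-u_t}
&=\frac1{\tau^2}\sum_{t\in I_k}\sum_{s\in I_{k-1}}\big(\|x_t-x_s\|^2+\|x_t-u_t\|^2-\|x_s-u_t\|^2\big)\\
&\ge r_k(x)^2+\|x-u\|_{(k)}^2-\|x-u\|_{(k-1)}^2-2Dp_k .
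\end{align*}
Let $H_k:=\|x-u\|_{(k)}^2+\|v_{k\tau+1}-u_{k\tau}\|^2\in[0,2D^2]$. Sum (\ref{opt}) over $I_k$, replacing $\|v_t-u_t\|^2$ by $\|v_t-u_{t-1}\|^2$ at a total cost of at most $2Dp_k$. With the last display, this gives
\[
2\eta_k\sum_{t\in I_k}\ip{g_t}{x_t-u_t}+r_k(x)^2\le H_{k-1}-H_k+4Dp_k+\eta_k^2\gamma_k .
\]
Divide by $2\eta_k$ and sum over $k$. Since $1/\eta_k$ is nondecreasing, $\sum_k(H_{k-1}-H_k)/\eta_k\le2D^2/\eta_K$. Finally, use $\beta_kr_k\le r_k^2/(2\eta_k)+\eta_k\beta_k^2/2$.
\end{proof}

\begin{lemma}\label{l2}
Suppose that $\gamma_k+\sigma_k^2\le\Gamma^2$ for all $k$. For all comparators in $\mathcal X$ and every integer $m\ge0$, the local learner satisfies
\[
\sum_t\ip{g_t}{\xi_t^0-u_t}+\sum_k\sigma_kr_k(\xi^0)\le69M\,2^m\sqrt{S_K}+2\sum_k\big(\sqrt{S_1}+2^{-m}\sqrt{S_k}\big)p_k .
\]
\end{lemma}
\begin{proof}
Adding levels does not change the output, so we may assume $\bar m>m$. Put $\lambda_k=\gamma_k+\sigma_k^2$, with $\lambda_k=0$ for $k\le0$. The sequence $S_k$ is nondecreasing and satisfies $S_k\ge\sum_{l\le k}\lambda_l$. Therefore
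\begin{equation}
\sum_k\lambda_{k-l}/\sqrt{S_k}\le2\sqrt{S_K}\qquad\text{for every }l\ge0. \label{ada}
\end{equation}
Define the cost of a sequence by $\mathcal C(x):=\sum_t\ip{g_t}{x_t}+\sum_{k\le K-3}\sigma_kr_k(x)$. Lemma~\ref{l1} and (\ref{ada}) give
\begin{equation}
\mathcal C(x^m)-\sum_t\ip{g_t}{u_t}\le(1+2^m)M\sqrt{S_K}+2\sum_k\big(\sqrt{S_1}+2^{-m}\sqrt{S_k}\big)p_k. \label{base}
\end{equation}

Next, consider the combination at any one level, written as $\xi=(1-\theta)x+\theta x'$. Fix $k\le K-3$ and let $\vartheta=z_{k+3}(\theta)$. By (\ref{jensen}) and the triangle inequality, both $\|\theta-\vartheta\|_{(k)}$ and $\|\theta-\vartheta\|_{(k-1)}$ are at most $\sum_{l=k}^{k+3}r_l(\theta)$. Since
$\xi=(1-\vartheta)x+\vartheta x'+(\theta-\vartheta)(x'-x)$, it follows that
\[
r_k(\xi)\le r_k(x)+z_{k+3}(\theta)\big(r_k(x')-r_k(x)\big)+2M\sum_{l=k}^{k+3}r_l(\theta).
\]
Let $L_t$ denote the scalar (\ref{meta}) at this level, and put $\beta_k=2M\sum_{l=0}^3\sigma_{k-l}$. Multiplying the last inequality by $\sigma_k$ and summing, we obtain
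\[
\mathcal C(\xi)\le\mathcal C(x)+\sum_tL_t\theta_t+\sum_k\beta_kr_k(\theta),\qquad\text{while}\qquad \sum_tL_t=\mathcal C(x')-\mathcal C(x).
\]
Apply Lemma~\ref{l1} to $\theta$, with $D=1$ and the constant comparator $0$ or $1$. The squared hint errors in block $k$ sum to at most $M^2\gamma_k$, and $M^2\gamma_k+\beta_k^2\le16M^2\sum_{l=0}^3\lambda_{k-l}$. By (\ref{ada}), the right side of Lemma~\ref{l1} is at most $(1+64)M\sqrt{S_K}$. Thus
\[
\mathcal C(\xi)\le\min\{\mathcal C(x),\mathcal C(x')\}+65M\sqrt{S_K}.
\]

Using this at levels $0,\ldots,m$ gives $\mathcal C(\xi^0)\le\mathcal C(x^m)+65(m+1)M\sqrt{S_K}$. The at most three movement terms omitted from $\mathcal C(\xi^0)$ total at most $3\Gamma M\le2M\sqrt{S_K}$. Combining these with (\ref{base}) and $m+1\le2^m$ proves the lemma.
\end{proof}

We now turn to the network. A bar denotes an average over the agents. Put
\begin{gather*}
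r_{i,k}:=r_k(x_i),\qquad Z:=\sum_{i,k}r_{i,k}^2,\qquad \epsilon_k:=\sqrt{\bar q_k},\\
e_{i,k}:=\nu_{i,k}-\nu(w_k),\qquad E_{i,k}:=\sum_{l=1}^k(\bar Y_l-\hat y_{i,l}).
\end{gather*}
For $k\le0$, the quantities $r_{i,k}$, $\epsilon_k$ and $E_{i,k}$ are zero. For $k\ge2$, let $\mu_{i,k}:=\|w_{i,k}-w_{i,k-1}\|+\|\nu_{i,k}-\nu_{i,k-1}\|$ be the displacement of the query point. By (\ref{jensen}), Jensen's inequality, and $\Phi_{k,ij}\ge1/(2N)$,
\begin{equation}
\|w_{i,k+1}-w_{i,k}\|\le r_{i,k-1},\qquad
\|\bar y-\bar Y_k\|_{(k)}^2+\|\bar Y_k-\bar Y_{k-1}\|^2\le\epsilon_k^2\le2h_{i,k}. \label{facts}
\end{equation}

\begin{lemma}\label{l3}
Under Assumptions \ref{a1} and \ref{a2},
\begin{align}
\sum_{i,k}\|e_{i,k}\|&\le4MN+2M\rho\sum_{i,k}r_{i,k}, \label{e1}\\
\sum_i\sum_{k=2}^K\mu_{i,k}^2&\le C(N+Z), \label{e2}\\
\|E_{i,k}\|&\le\epsilon_k+2\epsilon_{k-1}+10M\rho\le11M. \label{e3}
\end{align}
\end{lemma}
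\begin{proof}
Let $\tilde\Phi_k=\Phi_k-\frac1N\mathbf 1\mathbf 1^\top$. For a stack $v=(v_i)$, let $|v|_p$ be the $\ell_p$ norm of $(\|v_i\|)_i$. The entrywise bound in Assumption~\ref{a2} gives $|\tilde\Phi_kv|_p\le\rho|v|_p$ for $p=1,2,\infty$.

Double stochasticity and induction give $\bar\nu_k=\nu(w_k)$. Hence
\[
e_{k+1}=\tilde\Phi_k\big(e_k+(\psi_i(w_{i,k+1})-\psi_i(w_{i,k}))_i\big),
\]
and so $|e_{k+1}|_p\le\rho|e_k|_p+\rho M|(r_{i,k-1})_i|_p$. Also $\|e_{i,1}\|\le2M$. Summing over $k$ with $p=1$ and using $\rho\le1/2$ proves (\ref{e1}). Taking the $\ell_2$ norm over $k$ with $p=2$ gives
\[
\Big(\sum_{i,k}\|e_{i,k}\|^2\Big)^{1/2}\le4M\sqrt N+M\sqrt Z .
\]
This proves (\ref{e2}), because $\mu_{i,k}\le r_{i,k-2}+\|e_{i,k}\|+\|e_{i,k-1}\|+\frac MN\sum_jr_{j,k-2}$.

In the same way, $\bar c_k=\sum_{l\le k-2}\bar Y_l$, and $\zeta_{i,k}:=c_{i,k}-\bar c_k$ obeys $\zeta_{k+1}=\tilde\Phi_k(\zeta_k+Y_{k-1})$. By induction, $\|\zeta_{i,k}\|\le2M\rho$. The predictions telescope to $\sum_{l=1}^k\hat y_{i,l}=3c_{i,k}-2c_{i,k-1}$. Therefore
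\[
E_{i,k}=(\bar Y_k-\bar Y_{k-1})+2(\bar Y_{k-1}-\bar Y_{k-2})-3\zeta_{i,k}+2\zeta_{i,k-1}.
\]
Now (\ref{e3}) follows from (\ref{facts}) and $\epsilon_k\le2M$.
\end{proof}

The next lemma shows that the prices cover all errors, with a surplus of $\tau Z$. The last price involves losses after round $K\tau$. If the loss sequence ends earlier, extend it by repeating its last element.

\begin{lemma}\label{l4}
Let $K\tau\le T$. Under Assumptions \ref{a1} and \ref{a2},
\[
\mathcal R_{K\tau}(u)+\tau Z\le\sum_i\Big[\sum_t\ip{g_{i,t}}{x_{i,t}-u_{i,t}}+\sum_k\sigma_{i,k}r_{i,k}\Big]+CN\tau\Pi_T .
\]
\end{lemma}
\begin{proof}
{\em Step 1: the stale query point.} The $i$th component of $\nabla f_t(x)$ is
\begin{equation}
\nabla_1f_{i,t}(x_i,\nu(x))+\nabla\psi_i(x_i)\frac1N\sum_j\nabla_2f_{j,t}(x_j,\nu(x)). \label{chain}
\end{equation}
Since $\|\nu(x)-\nu(x')\|\le M\|x-x'\|/\sqrt N$, the gradient $\nabla f_t$ is Lipschitz on $X$ with constant $M(1+M)+M^2+M^2(1+M)\le5M^3$. Smoothness and convexity give, for $t\in I_k$,
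\[
f_t(x_t)-f_t(u_t)\le\ip{\nabla f_t(w_k)}{x_t-u_t}+\tfrac52M^3\|x_t-w_k\|^2 .
\]
By (\ref{jensen}), $\|x_i-w_{i,k}\|_{(k)}\le r_{i,k}+r_{i,k-1}$. The quadratic terms therefore total at most $10M^3\tau Z$.

{\em Step 2: the error in the aggregate.} Replace the $i$th component of $\nabla f_t(w_k)$ by $a_{i,t}+J_{i,k}\bar y_t$. By (\ref{chain}), the norms of these changes sum over $i$ to at most $2M^2\sum_i\|e_{i,k}\|$. By (\ref{e1}), the total cost of the replacement is at most
\[
8M^4N\tau+4M^4\rho\tau\sum_{i,k}r_{i,k}.
\]

{\em Step 3: the predicted coupling gradient.} We have $a_{i,t}+J_{i,k}\bar y_t=g_{i,t}+J_{i,k}(\bar y_t-\hat y_{i,k})$. Fix $i$ and omit it from the notation. It remains to bound
\[
\sum_k\sum_{t\in I_k}\ip{\bar y_t-\hat y_k}{J_k^\top(x_t-u_t)},\qquad\text{where}\quad
\bar y_t-\hat y_k=(\bar y_t-\bar Y_k)+(E_k-E_{k-1}).
\]
The first part has mean zero on $I_k$, so $x-u$ may be centered at its block mean. By (\ref{jensen}) and (\ref{facts}), this part contributes at most $\tau M\sum_k\epsilon_k(r_k+p_k)$.

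The second part is constant on $I_k$. Put $\phi_k=J_k^\top z_k(x-u)$. Summation by parts shows that its contribution is
\[
\tau\sum_k\ip{E_k-E_{k-1}}{\phi_k}=\tau\ip{E_K}{\phi_K}+\tau\sum_{k<K}\ip{E_k}{\phi_k-\phi_{k+1}}.
\]
Here $\|\phi_K\|\le M^2$. Moreover, $\|J_{k+1}-J_k\|\le Mr_{k-1}$, so
\[
\|\phi_{k+1}-\phi_k\|\le M^2r_{k-1}+M(r_{k+1}+p_{k+1}).
\]
Now apply (\ref{e3}). The boundary term and all terms containing $p_k$, summed over the agents, are at most $CN\tau\Pi_T$. The coefficient of $\tau r_k$ from both parts is at most
\begin{align*}
&M\epsilon_k+M^2(\epsilon_{k+1}+2\epsilon_k+10M\rho)+M(\epsilon_{k-1}+2\epsilon_{k-2}+10M\rho)\\
&\qquad\le5M^2\sum_{l=k-2}^{k+1}\sqrt{h_l}+20M^3\rho .
\end{align*}

Adding the three steps, the total coefficient of $\tau r_{i,k}$ is at most
\[
10M^3r_{i,k}+24M^4\rho+5M^2\sum_{l=k-2}^{k+1}\sqrt{h_{i,l}}\le\sigma_{i,k}/\tau-r_{i,k}.
\]
This proves the lemma.
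\end{proof}

{\bf Proof of Theorem \ref{t1}:} By (\ref{chain}), each round contributes at most $2M^3N$ to the regret. An incomplete last block thus costs at most $CN\tau$. It suffices to bound $\mathcal R_{K\tau}(u)$ for $K=\lfloor T/\tau\rfloor\ge1$.

Let $P_i=\sum_{t<T}\|u_{i,t+1}-u_{i,t}\|$. Apply Lemma~\ref{l2} to agent $i$ with the least $m$ such that $4^m\ge1+P_i$. Its right side is then at most $C\sqrt{(1+P_i)S_{i,K}}+C\tau P_i$. Lemma~\ref{l4} and Cauchy--Schwarz give
\begin{equation}
\mathcal R_{K\tau}(u)+\tau Z\le C\Big(N\Pi_T\sum_iS_{i,K}\Big)^{1/2}+CN\tau\Pi_T. \label{pre}
\end{equation}

We bound the two parts of $S_{i,K}$ separately. First, $g_{i,t}-\hat g_{i,t}=a_{i,t}-a_{i,t-1}$, and the query point changes only between blocks. Hence
\[
\sum_{i,k}\gamma_{i,k}\le NM^2+2NU_T+2M^2\sum_i\sum_{k=2}^K\mu_{i,k}^2 .
\]
Second, $\sum_ih_{i,k}=\sum_iq_{i,k}$, so (\ref{price}) gives
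\[
\sum_i\sum_{k\le K-3}\sigma_{i,k}^2\le C\tau^2\Big(NK\rho^2+Z+\sum_{i,k}q_{i,k}\Big).
\]
We have $q_{i,1}\le M^2$. For $k\ge2$, let $\omega_{i,k}$ be the smaller of $2M$ and the sum of $\delta^{(2)}_{i,t}$ over those $t$ with $t,t+1\in I_{k-1}\cup I_k$. Then
\[
q_{i,k}\le\max_{t\in I_k,\,s\in I_{k-1}}\|y_{i,t}-y_{i,s}\|^2\le2\omega_{i,k}^2+2M^2\mu_{i,k}^2 .
\]
The number $\omega_{i,k}^2$ is at most each of $4M^2$, $2M\sum\delta^{(2)}_{i,t}$ and $2\tau\sum(\delta^{(2)}_{i,t})^2$, with sums over the same $t$. Each $t$ occurs for at most two values of $k$. Therefore $\tau^2\sum_{i}\sum_{k\ge2}\omega_{i,k}^2\le4M^2NW_T$. With (\ref{e2}), these estimates give
\[
\sum_iS_{i,K}\le CN\big(U_T+W_T+\rho^2\tau T+\tau^2\big)+C\tau^2Z .
\]
Insert this in (\ref{pre}). The part containing $Z$ is at most $C\tau\sqrt{N\Pi_TZ}\le\tau Z+C^2N\tau\Pi_T/4$, and $\tau Z$ cancels against the left side. This proves (\ref{main}).

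For (\ref{weighted}), use instead $S_{i,k}\le kS_{i,1}\le Ck\tau^2$. Let $P_i^w=\sum_{t<T}\sqrt t\,\|u_{i,t+1}-u_{i,t}\|$. If the increment at time $t$ is counted in $p_{i,k}$, then $k\tau\le t+2\tau$. The right side of Lemma~\ref{l2} is therefore at most
\[
C\big(2^m\sqrt{\tau T}+2^{-m}\sqrt\tau\,P_i^w+\tau P_i\big).
\]
Choose the least $m$ with $4^m\ge1+P_i^w/\sqrt T$. The bound becomes $C\sqrt{\tau(T+\sqrt TP_i^w)}+C\tau P_i$. Summing over $i$ by concavity and applying Lemma~\ref{l4} proves (\ref{weighted}).
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

As in lower bounds for delayed and decentralized learning \cite{Wan,WWSZ}, we use independent uniform signs, each held fixed for as long as it remains hidden. Every realization will satisfy all budgets. A lower bound on the average regret thus yields one fixed loss sequence with that expected regret. Since the comparators are minimizers, every round has nonnegative regret.

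Put $m=\lfloor\Pi\rfloor\ge\Pi/2$. In each instance the sets have diameter $1$ and the comparator changes at most $m-1$ times, so $\Pi_T\le\Pi$.

Instances 1 and 2 share a construction with a parameter $B\ge m$. Let $b=\lfloor B/m\rfloor$, so that
\begin{equation}
mb\le B,\qquad m\sqrt b\ge\tfrac12\sqrt{\Pi B}. \label{mb}
\end{equation}
Take $X_i=\{x\in\mathbb R^b:\|x\|_\infty\le1/(2\sqrt b)\}$. Time begins with $m$ epochs, each made of $b$ windows of equal length. The $j$th window of an epoch has a fresh sign $s_j$. In that window, let $\pi_t=\kappa_ts_j\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector and $\kappa_t\ge0$ is specified below. In each epoch, every agent's comparator is $\sum_js_j\mathbf e_j/(2\sqrt b)$. This point maximizes $\ip{\pi_t}{\cdot}$ over $X_i$, with value $\kappa_t/(2\sqrt b)$. After the last epoch, $\pi_t=0$ and the comparator stays fixed.

{\em Instance 1: local variation.} Take $B=U$, windows of length one, $\kappa_t=1/2$, $\psi_i=0$, and $f_{i,t}=-\ip{\pi_t}{x_i}$. The epochs fit in $T$ rounds. Moreover, $U_T\le mb\le U$ and $V_T=V_T'=0$. Each decision is independent of the current sign, so the algorithm's expected loss is zero. By (\ref{mb}),
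\begin{equation}
\mathbb E\,\mathcal R_T(u)=Nm\sqrt b/4\ge N\sqrt{\Pi U}/8. \label{lb1}
\end{equation}

{\em Instance 2: coupling variation.} Take $B=\min\{T/\ell,V,\ell V'\}$, and suppose $B\ge m$. The windows have length $\ell$, so the epochs again fit in $T$ rounds. In the $p$th round of a window, let
\[
\kappa_t=\frac{\min\{p,\ell+1-p\}}{2(\ell+1)}.
\]
These numbers sum to at least $\ell/8$ over a window, and $\|\pi_{t+1}-\pi_t\|\le1/\ell$ for all $t$.

Let $\psi_i$ be the identity for $i\in\mathcal V_2$ and zero otherwise. Let $f_{i,t}=-\ip{\pi_t}{\nu}$ for $i\in\mathcal V_1$ and zero otherwise. Then $U_T=0$, $V_T\le mb\le V$, and $V_T'\le mb/\ell\le V'$. The global loss is
\[
f_t(x)=-\frac{N_0}N\sum_{i\in\mathcal V_2}\ip{\pi_t}{x_i}.
\]
Only $\mathcal V_1$ observes the signs directly. By the latency property, the decisions of $\mathcal V_2$ during a window are independent of that window's sign. The expected loss is again zero, so
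\begin{equation}
\mathbb E\,\mathcal R_T(u)\ge\frac{N_0^2}N\cdot mb\cdot\frac\ell8\cdot\frac1{2\sqrt b}\ge\frac{N\ell\sqrt{\Pi B}}{512}. \label{lb2}
\end{equation}

{\em Instance 3: time-invariant coupling.} Take $X_i=[-\frac12,\frac12]$. Let $\psi_i(x)=x$ on $\mathcal V_1$, $\psi_i(x)=-x$ on $\mathcal V_2$, and $\psi_i=0$ elsewhere. A sign $s_t$ is drawn afresh at the start of each of the first $m$ windows of length $\ell$, and is otherwise held fixed. Let $H(v)=v^2/2$ for $|v|\le1$ and $H(v)=|v|-1/2$ otherwise. Set
\[
f_{i,t}(x_i,\nu)=\frac N{N_0}H(\nu)-\frac12s_tx_i\,\mathbf 1\{i\in\mathcal V_1\}.
\]
Since $N/N_0\le4$, Assumption~\ref{a1} holds with $M=4$. Also $V_T=V_T'=0$ and $U_T\le m\le U$.

Let $\bar x^{(1)}$ and $\bar x^{(2)}$ be the mean decisions of the two groups. On $X$,
\[
f_t(x)=\frac{N_0}2\big[(\bar x^{(1)}-\bar x^{(2)})^2-s_t\bar x^{(1)}\big],
\]
which is minimized by $u_{i,t}=s_t/2$. Put $\alpha_l=\frac12-s_t\bar x_t^{(l)}\in[0,1]$ for $l=1,2$. Using $\alpha_1\ge\alpha_1^2$, we get
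\[
f_t(x_t)-f_t(u_t)=\frac{N_0}2\big[(\alpha_1-\alpha_2)^2+\alpha_1\big]\ge\frac{N_0}4\alpha_2^2 .
\]
In the first $m$ windows, $\bar x_t^{(2)}$ is independent of $s_t$. Hence $\mathbb E\alpha_2=1/2$ and $\mathbb E\alpha_2^2\ge1/4$. It follows that
\begin{equation}
\mathbb E\,\mathcal R_T(u)\ge\frac{N_0}{16}\min\{T,m\ell\}\ge\frac N{128}\min\{T,\ell\Pi\}. \label{lb3}
\end{equation}

Finally, let $B$ be as in Instance 2, so that $\ell^2B=\min\{\ell T,\ell^2V,\ell^3V'\}$. If $B\ge m$, the largest of (\ref{lb1}), (\ref{lb2}) and (\ref{lb3}) gives (\ref{lower}). If $B<m$, then $\ell\sqrt{\Pi B}\le\ell\Pi$, and the larger of (\ref{lb1}) and (\ref{lb3}) suffices. The choice of instance depends only on the parameters, and not on the algorithm.
\hfill$\blacksquare$

\end{document}
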